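\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{A Short Proof and a Correction of the Regret Bound
for Decentralized KL-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the regret bound of Zhu, Mulle, Smith, Koppel, and Liu for
decentralized KL-UCB on a connected undirected graph. A self-contained proof is
built from three short lemmas. It removes the factor $1+\epsilon$ and replaces
the $O(\log\log T)$ remainder by a constant. The original statement needs a
correction: the guarantee is set by the largest exploration coefficient in the
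network, and the bound with an agent's own coefficient can fail on a path with
three vertices. We prove the original inequality for exactly those graphs and
parameters for which it is valid. If neighbors exchange one more number, it
holds for every agent on every connected graph. The same proof applies to
decentralized UCB1.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses among arms with
unknown mean rewards. For rewards in $[0,1]$, the KL-UCB algorithm \cite{GC} has
logarithmic regret, with a constant given by the Bernoulli Kullback--Leibler
divergence. Zhu, Mulle, Smith, Koppel, and Liu \cite{Z} designed a version for a
network of agents that have no global information. Their main result
\cite[Theorem 1]{Z} bounds each agent's regret by a term inversely proportional
to the size of its neighborhood.

Their proof uses seven lemmas. It estimates the coefficient of every single
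reward in an agent's estimate, adapts the peeling argument of \cite{GC} to the
resulting weighted sums, and imports a comparison of sample counts from
\cite{ZL}. This suggests a question:

\emph{Can the network be removed from the analysis by a deterministic argument,
so that only ordinary averages of independent rewards remain?}

We show that it can.

\textbf{Technical Challenges:}
An agent's estimate weights the rewards by coefficients that depend on past
decisions, and hence on the rewards themselves. Also, some pulls are made only
to catch up with other agents, and no index inequality constrains them. We avoid
the first difficulty by comparing the estimate, on every sample path, with an
unweighted average. We avoid the second by counting only the pulls that raise
the largest sample count in the network.

\textbf{Contributions:}
(1) We give a short proof of the regret bound, in a sharper form
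(Theorem~\ref{thm:KL}). Its only outside tools are Hoeffding's inequality, Wald's
identity, and the Perron--Frobenius theorem.
(2) Read as a claim about every agent and every $\epsilon>0$,
\cite[Theorem 1]{Z} is false. We determine exactly when it holds
(Corollary~\ref{cor} and Theorem~\ref{thm:lower}).
(3) We restore the claim in full by adding one local update to the algorithm.

\textbf{Related Work:}
We know of no proof or correction of \cite[Theorem 1]{Z} other than the argument
given there. Several of our ingredients have precedents. That sample counts stay
within a constant of each other is due to Zhu and Liu \cite{ZL}; we include a
brief counting proof. That catch-up pulls do not raise the largest count is
observed in \cite{Z}. Separating a small consensus error from the sampling error
is familiar in gossip bandits \cite{ZZLL,LQYX}. Splitting time according to
whether the best arm is underestimated follows \cite{GC}, and single-agent
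analyses without peeling appear in \cite{Honda} and \cite[Chapter 10]{LS}.
Linearizing the divergence to obtain a first passage problem comes from Honda
and Takemura \cite{HT}; see also \cite{GHMS}. Rounding sample sizes to squares is
a classical device from proofs of the strong law of large numbers. A UCB bound
governed by the largest neighborhood, similar in spirit to
Corollary~\ref{cor}(ii), is announced in \cite{MS}.

\section{Problem Formulation}

The agents $[N]=\{1,\ldots,N\}$ are the vertices of a connected undirected graph
$\mathbb G$. The neighbor set $\cN_i$ of agent $i$ includes $i$. There are $M$
arms, with means $\mu_1\ge\cdots\ge\mu_M$ and gaps $\Delta_k=\mu_1-\mu_k$. Every
agent pulls each arm once at time $0$, and one arm at each time $t\ge1$.

The $r$th pull of arm $k$ by agent $i$ yields a reward $Y_{i,k}(r)\in[0,1]$ with
mean $\mu_k$. All rewards are independent, and the law of $Y_{i,k}(r)$ does not
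depend on $r$. Indexing rewards by pulls rather than by time gives the same
process in law \cite[Section 4.6]{LS}. If $n_{i,k}(t)$ counts the pulls of arm $k$
by agent $i$ through time $t$, the regret of agent $i$, initial pulls included, is
\[
R_i(T)=\sum_{k:\Delta_k>0}\E(n_{i,k}(T))\,\Delta_k .
\]

\section{Algorithms}

The algorithms below are those of \cite{Z}.

\textbf{Sample counts:}
Agent $i$ tracks the largest count $n_k(t)=\max_j n_{j,k}(t)$ through
\begin{equation}\label{eq:m}
m_{i,k}(0)=1,\qquad
m_{i,k}(t+1)=\max\Big\{n_{i,k}(t+1),\ \max_{j\in\cN_i}m_{j,k}(t)\Big\}.
\end{equation}
Its set of lagging arms is $\cA_i(t)=\{k: n_{i,k}(t)\le m_{i,k}(t)-M\}$.

\textbf{Reward estimates:}
Let $\bar x_{i,k}(t)$ be the average of
$Y_{i,k}(1),\ldots,Y_{i,k}(n_{i,k}(t))$. Starting from
$z_{i,k}(0)=\bar x_{i,k}(0)$, agent $i$ computes
\begin{equation}\label{eq:z}
z_{i,k}(t+1)=\sum_{j\in\cN_i}w_{ij}z_{j,k}(t)+\bar x_{i,k}(t+1)-\bar x_{i,k}(t).
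\end{equation}
Here $W=(w_{ij})$ is the Metropolis matrix: $w_{ij}=1/\max\{|\cN_i|,|\cN_j|\}$ for
distinct neighbors, the other off-diagonal entries vanish, and every row sums to
one.

\textbf{Divergence:}
Let $d(p;q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual boundary
values and the convention $x/\infty=0$. Since \eqref{eq:z} can leave $[0,1]$,
where $d$ is defined, we evaluate $d$ at the nearest point $p_{i,k}(t)$ of $[0,1]$
to $z_{i,k}(t)$. The recursion \eqref{eq:z} is not altered.

\subsection{Decentralized KL-UCB}

Given an exploration function $Q_i(t)\ge0$, agent $i$ assigns arm $k$ the index
\[
u_{i,k}(t)=\max\{q\in[0,1]: n_{i,k}(t)\,d(p_{i,k}(t);q)\le Q_i(t)\}.
\]
Its pull at time $t+1$ is
\begin{enumerate}
\item[(a)] an arm with the largest index $u_{i,k}(t)$, if $\cA_i(t)=\emptyset$;
\item[(b)] an arm in $\cA_i(t)$, otherwise.
\end{enumerate}
How the agent chooses among the permitted arms will not matter.

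Put $\ell(t)=\log t+3\log\log t$. We assume that $Q_i(t)=c_i\ell(t)$ from some
fixed time $t_0\ge3$ on, and write $c_*=\max_j c_j$. The choice in \cite{Z} is
\begin{equation}\label{eq:c}
c_i=\frac{3(1+\varsigma_i)}{2|\cN_i|},\qquad \varsigma_i>0 .
\end{equation}
For this choice and a constant $\epsilon>0$, \cite[Theorem 1]{Z} asserts that
\begin{equation}\label{eq:orig}
R_i(T)\le\sum_{k:\Delta_k>0}\bigg(\max\bigg\{F_i,
\bigg\lfloor\frac{(1+\epsilon)c_i\ell(T)}{d(\mu_k;\mu_1)}\bigg\rfloor\bigg\}
+\Psi(\epsilon,T)\bigg)\Delta_k ,
\end{equation}
where $\Psi(\epsilon,T)=O(\log\log T)$, and $F_i$, written $2F_2(\kappa_i)$ there,
does not depend on $T$.

\subsubsection{Results}

\begin{theorem}\label{thm:KL}
Let all agents run decentralized KL-UCB with $c_i>3/(2N)$. There is a constant
$\Gamma$, independent of $T$, such that for all $T\ge3$ and all $k$ with
$\Delta_k>0$,
\[
\E(n_k(T))\le\frac{c_*\ell(T)}{d(\mu_k;\mu_1)}+\Gamma .
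\]
Hence every agent satisfies
$R_i(T)\le\sum_{k:\Delta_k>0}\big(c_*\ell(T)/d(\mu_k;\mu_1)+\Gamma\big)\Delta_k$.
\end{theorem}

Like $\Psi$, the constant $\Gamma$ may depend on the graph, the parameters, and
the arms.

\begin{corollary}\label{cor}
Let the $c_i$ be given by \eqref{eq:c}.
\begin{enumerate}
\item[(i)] If $(1+\epsilon)c_i\ge c_*$, then \eqref{eq:orig} holds for agent $i$,
with $\Psi$ constant in $T$.
\item[(ii)] Suppose the agents also compute $c_i(0)=c_i$ and
$c_i(t+1)=\min_{j\in\cN_i}c_j(t)$, and use $Q_i(t)=c_i(t)\ell(t)$ for $t\ge3$.
Then \eqref{eq:orig} holds for every agent and every $\epsilon\ge0$, with $\Psi$
constant in $T$.
\end{enumerate}
\end{corollary}

Indeed, \eqref{eq:c} gives $c_i>3/(2N)$, so (i) follows with $\Psi=\Gamma+1$. In
(ii), every agent has the coefficient $\min_jc_j$ from time $N$ on, and
Theorem~\ref{thm:KL} applies with this common value.

\textbf{Lower Bound:}
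The condition in (i) cannot be weakened.

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:KL}, let $M=2$ and $\mu_2<\mu_1<1$. Then, for
every agent $i$,
\[
\lim_{T\to\infty}\frac{R_i(T)}{\log T}=\frac{c_*\Delta_2}{d(\mu_2;\mu_1)} .
\]
\end{theorem}

\begin{remark}
For the unmodified algorithm, \eqref{eq:orig} is therefore valid for all bandit
instances \emph{if and only if} $(1+\epsilon)c_i\ge c_*$. If \cite[Theorem 1]{Z} is
read as asserting \eqref{eq:orig} for some $\epsilon$, Corollary~\ref{cor}(i) proves
it in full. If it is read for all $\epsilon>0$, as in \cite[Remark 2]{Z}, it holds
precisely for the agents with $c_i=c_*$. These are all the agents when
$\mathbb G$ is regular and the $\varsigma_i$ are equal. On a path with three
vertices and equal $\varsigma_i$, the middle agent has $c_i=2c_*/3$, and
\eqref{eq:orig} fails for every $\epsilon<1/2$.
\end{remark}

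\begin{remark}
The step responsible is in Part III of the proof in \cite{Z}. It uses Parts I
and II to bound agent $j$'s case (a) pulls after the threshold of agent $i$ has
been reached. Those parts apply only beyond the threshold of agent $j$, which may
be larger. The improvement over the single-agent bound survives: if $N\ge2$ and
all $\varsigma_j<1/3$, then $c_*<1$.
\end{remark}

\textbf{Proof Sketch of Theorem~\ref{thm:KL}:}
All agents make the same total number of pulls, so an agent that lags on no arm
cannot lead by much on any arm (Lemma~\ref{le:count}). As a result, an estimate
based on $n$ local pulls is within $O(1/n)$ of a plain average of $Nn$ rewards
(Lemma~\ref{le:track}). A union bound then shows that the best arm is
underestimated finitely often in expectation (Lemma~\ref{le:opt}). At all other
times, $n_k$ can grow only while a random walk with positive drift is below a
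level of order $\ell(T)$. \done

\subsection{Decentralized UCB1}

This algorithm has the same rules (a) and (b). For $t\ge1$ it uses the index
\[
u_{i,k}(t)=z_{i,k}(t)+(1+\beta_i)\sqrt{\frac{3\log t}{|\cN_i|\,n_{i,k}(t)}},
\qquad\beta_i>0 .
\]

\subsubsection{Results}

\begin{theorem}\label{thm:UCB}
If all agents run decentralized UCB1, then every agent satisfies
\[
R_i(T)\le\max_{j\in[N]}\frac{3(1+\beta_j)^2}{|\cN_j|}
\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+O(1).
\]
\end{theorem}

The coefficient stated in \cite[Theorem 2]{Z} is $12(1+\beta_i)^2/|\cN_i|$.

\section{Analysis}

\subsection*{Preliminary results:}

Let $\bar Y$ be the average of $r$ independent $[0,1]$-valued variables with mean
$\mu$. Hoeffding's inequality \cite[Theorem 1]{Hoeffding} bounds both
$\Prob(\bar Y\ge p)$ for $p\in[\mu,1]$ and $\Prob(\bar Y\le p)$ for $p\in[0,\mu]$ by
$e^{-rd(p;\mu)}\le e^{-2r(p-\mu)^2}$. Adding the two tails gives, for $0<\mu<1$ and
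$x>0$,
\begin{equation}\label{eq:hoeff}
\Prob\big(r\,d(\bar Y;\mu)\ge x\big)\le2e^{-x}.
\end{equation}

Wald's identity states that $\E(S_\tau)=g\,\E(\tau)$ if $S$ is a random walk from
$0$ with i.i.d.\ steps of mean $g$ and $\tau$ is a bounded stopping time.

The matrix $W$ is symmetric, stochastic, and irreducible, with positive diagonal.
Let $J$ be the matrix with all entries $1/N$. By the Perron--Frobenius theorem,
there is $\rho\in(0,1)$ with $\|W^r-J\|_2\le\rho^r$ for all $r\ge0$.

Finally, if $A_n$ is the average of the first $n$ terms of a sequence in $[0,1]$,
then
\begin{equation}\label{eq:avg}
|A_n-A_s|\le\frac{|n-s|}{\max\{n,s\}} .
\end{equation}
This is because $A_n-A_s=\frac{n-s}{n}(A'-A_s)$ for $s<n$, where $A'$ is the
average of terms $s+1,\ldots,n$.

\subsection*{Exploration consistency:}

\begin{lemma}\label{le:count}
Let $B=M(M+N)$. The following hold on every sample path.
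\begin{enumerate}
\item[(i)] If $n_k(t+1)>n_k(t)$, then some agent $i$ with $n_{i,k}(t)=n_k(t)$ pulls
arm $k$ at time $t+1$ under rule (a).
\item[(ii)] $n_k(t)-n_{j,k}(t)\le B$ for all $j$, $k$, and $t$.
\end{enumerate}
\end{lemma}

\textbf{Proof of Lemma~\ref{le:count}:}
Under \eqref{eq:m}, each $m_{i,k}(t)$ is a past or present count of arm $k$, and
each count reaches every agent within $N$ steps. With $n_k(t)=1$ for $t<0$, this
gives
\begin{equation}\label{eq:delay}
n_k(t)-N\le n_k(t-N)\le m_{i,k}(t)\le n_k(t).
\end{equation}
An agent $i$ that raises $n_k$ has $n_{i,k}(t)=n_k(t)\ge m_{i,k}(t)$. Thus
$k\notin\cA_i(t)$, and its pull cannot come from rule (b). This proves (i).

The difference in (ii) is zero at time $0$ and can grow only when $n_k$ does. At
such a step take $i$ from (i). Since $\cA_i(t)=\emptyset$, \eqref{eq:delay} gives
$n_{j,l}(t)-n_{i,l}(t)\le M+N$ for every arm $l$. Agents $i$ and $j$ have made
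equally many pulls, so
\[
n_k(t+1)-n_{j,k}(t+1)\le1+n_{i,k}(t)-n_{j,k}(t)
=1+\sum_{l\ne k}\big(n_{j,l}(t)-n_{i,l}(t)\big)\le B .
\]
This proves (ii). \done

\subsection*{Comparison of $z_{i,k}(t)$ with a plain average:}

For $s\ge1$ define
\[
\hat\mu_k(s)=\frac1{Ns}\sum_{j=1}^N\sum_{r=1}^sY_{j,k}(r).
\]
This average of $Ns$ independent rewards does not depend on the algorithm.

\begin{lemma}\label{le:track}
Let $C=B+\sqrt N\sum_{r\ge0}(1+B+r)\rho^r$. On every sample path, for all $i,k,t$
and $s\ge1$, with $n=n_{i,k}(t)$,
\[
|p_{i,k}(t)-\hat\mu_k(s)|\le|z_{i,k}(t)-\hat\mu_k(s)|\le\frac{C+|n-s|}{n}.
\]
\end{lemma}

\textbf{Proof of Lemma~\ref{le:track}:}
The first inequality holds because $\hat\mu_k(s)\in[0,1]$. For the second, stack
the variables of arm $k$ into vectors $z(t),\bar x(t)\in\mathbb R^N$. Put
$v(0)=\bar x(0)$ and $v(t)=\bar x(t)-\bar x(t-1)$ for $t\ge1$. Unrolling
\eqref{eq:z} gives
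\[
z(t)-J\bar x(t)=\sum_{r=0}^t(W^r-J)\,v(t-r).
\]
By Lemma~\ref{le:count}, $n\le n_{j,k}(t-r)+r+B\le(1+B+r)\,n_{j,k}(t-r)$. Together
with \eqref{eq:avg} and $|v_j(0)|\le1$, this yields
\[
|v_j(t-r)|\le\frac1{n_{j,k}(t-r)}\le\frac{1+B+r}{n}.
\]
Hence $z_{i,k}(t)$ is within $(C-B)/n$ of $\frac1N\sum_j\bar x_{j,k}(t)$. By
\eqref{eq:avg} and Lemma~\ref{le:count}, the latter is within $B/n$ of
$\hat\mu_k(n)$, which is within $|n-s|/n$ of $\hat\mu_k(s)$. \done

\subsection*{The index of the best arm:}

\begin{lemma}\label{le:opt}
If all $c_i>3/(2N)$, then
$\Lambda=\sum_{i\in[N]}\sum_{t\ge0}\Prob(u_{i,1}(t)<\mu_1)$ is finite.
\end{lemma}

\textbf{Proof of Lemma~\ref{le:opt}:}
If $\mu_1\in\{0,1\}$, the rewards of arm $1$ are constant, so
$u_{i,1}(t)\ge z_{i,1}(t)=\mu_1$. Otherwise $f(p)=d(p;\mu_1)/(p-\mu_1)^2$, with
$f(\mu_1)=1/(2\mu_1(1-\mu_1))$, is continuous and positive on $[0,1]$. Fix $i$ and
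$\alpha\in(3/2,Nc_i)$. Set $\omega_t=\sqrt{Q_i(t)/\max f}$, which tends to infinity.

Suppose $t\ge t_0$ and $u_{i,1}(t)<\mu_1$. Write $n=n_{i,1}(t)$ and $p=p_{i,1}(t)$.
Then $n\,d(p;\mu_1)>Q_i(t)$, so
\begin{equation}\label{eq:large}
\sqrt n\ge\sqrt n\,|p-\mu_1|\ge\omega_t .
\end{equation}
Round $n$ down to the square $s=\lfloor\sqrt n\rfloor^2$, and let $y=\hat\mu_1(s)$.
Since $n-s\le2\sqrt n$, Lemma~\ref{le:track} gives $|y-p|\le(C+2)/\sqrt n$. By
\eqref{eq:large}, each of $1-s/n$, $|y-p|$, and $|y-p|/|p-\mu_1|$ is at most
$(C+2)/\omega_t$. As $\log f$ is uniformly continuous,
\[
\frac{s\,d(y;\mu_1)}{n\,d(p;\mu_1)}
=\frac sn\cdot\frac{f(y)}{f(p)}\cdot\Big(\frac{y-\mu_1}{p-\mu_1}\Big)^2=1+o(1)
\qquad(t\to\infty),
\]
uniformly over such sample paths.

Thus, beyond a deterministic time, $u_{i,1}(t)<\mu_1$ implies that
$Ns\,d(\hat\mu_1(s);\mu_1)\ge\alpha\log t$ for some square $1\le s\le t+1$. There are
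at most $\sqrt{t+1}$ such squares. By \eqref{eq:hoeff}, the probability is at most
$2\sqrt{t+1}\,t^{-\alpha}$, which is summable because $\alpha>3/2$. \done

\medskip
The three lemmas now give the theorems.

\textbf{Proof of Theorem~\ref{thm:KL}:}
Fix $k$ with $\Delta_k>0$ and write $d_k=d(\mu_k;\mu_1)$.

\textbf{Part I:} We find $\theta\in(\mu_k,\mu_1]$ such that, with $g=\theta-\mu_k$,
\begin{equation}\label{eq:linear}
u_{i,k}(t)\ge\mu_1\quad\Longrightarrow\quad
n_{i,k}(t)\big(\theta-p_{i,k}(t)\big)\le g\,Q_i(t)/d_k .
\end{equation}
If $0<\mu_k<\mu_1<1$, let $\theta$ be the zero of the tangent at $\mu_k$ to the convex
function $d(\cdot\,;\mu_1)$. Then $\theta\in(\mu_k,\mu_1]$ and
$d(p;\mu_1)\ge d_k(\theta-p)/g$ for all $p\in[0,1]$. If $u_{i,k}(t)\ge\mu_1$, then
either $p_{i,k}(t)\ge\mu_1$ or $n_{i,k}(t)\,d(p_{i,k}(t);\mu_1)\le Q_i(t)$, and both
cases give \eqref{eq:linear}.

In the two boundary cases, $\theta=\mu_1$ works. If $\mu_1=1$, then
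$u_{i,k}(t)\ge1$ forces $p_{i,k}(t)=1$. If $\mu_k=0$, then $p_{i,k}(t)=0$, and
$u_{i,k}(t)\ge\mu_1$ means $n_{i,k}(t)\,d_k\le Q_i(t)$.

\textbf{Part II:} The count $n_k$ starts at $1$ and rises in unit steps. Consider
the times $t<T$ with $n_k(t+1)>n_k(t)$. Set aside those with $t<t_0$ or with
$u_{j,1}(t)<\mu_1$ for some $j$. Their expected number is at most $t_0+\Lambda$.

At each remaining time, Lemma~\ref{le:count}(i) supplies an agent $i$ with
$n_{i,k}(t)=n_k(t)=:s$ and $u_{i,k}(t)\ge u_{i,1}(t)\ge\mu_1$. By \eqref{eq:linear}
and Lemma~\ref{le:track},
\[
S_s:=s\big(\theta-\hat\mu_k(s)\big)\le L:=g\,c_*\ell(T)/d_k+C .
\]
Different times give different values of $s$. Therefore
\[
\E(n_k(T))\le1+t_0+\Lambda+\E\big(\#\{s\ge1:S_s\le L\}\big).
\]

\textbf{Part III:} With $S_0=0$, the sequence $S_s$ is a random walk whose steps are
i.i.d., lie in $[-1,1]$, and have mean $g>0$. Let $\tau$ be the first $s$ with
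$S_s>L$. Applying Wald's identity to $\min\{\tau,r\}$ and letting $r\to\infty$ gives
$\E(\tau)\le(L+1)/g$.

After $\tau$, the event $S_{\tau+r}\le L$ requires $S_{\tau+r}-S_\tau<0$. This
increment has the law of $S_r$, so by Hoeffding's inequality the event has
probability at most $e^{-2Nrg^2}$. Hence
\begin{align*}
\E(n_k(T))&\le t_0+\Lambda+\E(\tau)+\sum_{r\ge1}e^{-2Nrg^2}\\
&\le\frac{c_*\ell(T)}{d_k}+t_0+\Lambda+\frac{C+1}{g}+\frac1{2Ng^2}.
\end{align*}
The last four terms do not depend on $T$, and $\Lambda<\infty$ by
Lemma~\ref{le:opt}. Take $\Gamma$ to be the maximum of their sum over $k$. \done

\textbf{Proof of Theorem~\ref{thm:lower}:}
Theorem~\ref{thm:KL} gives the upper bound. It also shows that
$\sum_r2^{-r}n_2(2^r)$ has finite mean, so $n_2(T)=o(T)$ almost surely. Fix a sample
path on which this holds and on which $\hat\mu_k(s)\to\mu_k$ for $k=1,2$. For every
large $T$ there is a time $t=t(T)\in[T/2,T)$ such that nobody pulls arm $2$ at times
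$t-N+1,\ldots,t+1$. By \eqref{eq:delay}, $m_{i,2}(t)=n_2(t)$ for all $i$.

We claim that every $\cA_i(t)$ is empty. An agent $h$ with the fewest pulls of arm $2$
at time $t$ has the most pulls of arm $1$, so $1\notin\cA_h(t)$. It pulls arm $1$ at
time $t+1$, so $\cA_h(t)=\emptyset$, and thus $n_{h,2}(t)\ge n_2(t)-1$. The agents'
counts of arm $2$, and hence of arm $1$, therefore differ by at most one. Since
$M=2$, the claim follows from \eqref{eq:delay}.

Take an agent $j$ with $c_j=c_*$. It pulls arm $1$ under rule (a), so
$u_{j,2}(t)\le u_{j,1}(t)$. Fix $q\in(\mu_1,1)$ and let $T\to\infty$. Since
$n_{j,1}(t)=t-o(t)$, we have $Q_j(t)/n_{j,1}(t)\to0$, and $p_{j,1}(t)\to\mu_1$ by
Lemma~\ref{le:track}. So eventually $u_{j,2}(t)\le u_{j,1}(t)<q$, which implies
\[
n_{j,2}(t)\,d(p_{j,2}(t);q)>c_*\ell(t)\ge c_*\log(T/2).
\]
As $d(\cdot\,;q)$ is bounded, $n_{j,2}(t)\to\infty$, and then $p_{j,2}(t)\to\mu_2$ by
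Lemma~\ref{le:track}. Also $n_{i,2}(T)\ge n_{j,2}(t)-B$ for every $i$. Therefore
\[
\liminf_{T\to\infty}\frac{n_{i,2}(T)}{\log T}\ge\frac{c_*}{d(\mu_2;q)} .
\]
Let $q\downarrow\mu_1$ and apply Fatou's lemma. \done

\textbf{Proof of Theorem~\ref{thm:UCB}:}
The index is the largest real $q$ with $2n_{i,k}(t)(z_{i,k}(t)-q)^2\le c_i\log t$,
where $c_i=6(1+\beta_i)^2/|\cN_i|>3/(2N)$. Repeat the proof of Theorem~\ref{thm:KL}
with $2(p-q)^2$, $z_{i,k}(t)$, and $\log t$ in place of $d(p;q)$, $p_{i,k}(t)$, and
$\ell(t)$. Lemmas~\ref{le:count} and \ref{le:track} do not involve the index, and
\eqref{eq:hoeff} remains true. In Lemma~\ref{le:opt} we now have $f\equiv2$. The bound
$|p-\mu_1|\le C+1$ from Lemma~\ref{le:track} gives $\sqrt n\ge\omega_t/(C+1)$, which
suffices there. Finally, the tangent argument gives \eqref{eq:linear} with
$\theta=(\mu_k+\mu_1)/2$ and $d_k=2\Delta_k^2$, with no boundary cases. \done

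\section{Conclusion}

Two pathwise estimates reduce decentralized KL-UCB on a connected undirected graph
to a question about ordinary averages, which a union bound and Wald's identity
settle. The resulting guarantee depends on the largest exploration coefficient in
the network, and passing the smallest coefficient between neighbors gives every
agent the bound stated in \cite{Z}. The matching lower bound is proved here only
for two arms, and directed graphs have not been treated.

\end{document}
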